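\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\mathsf{dist}}

\title{A Short Proof that Feature Selection and Junta Testing\\ are Statistically Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beretta, Harms, and Koch showed that testing $k$-juntas on $\zo^n$ and finding the relevant
variables of a $k$-junta both take
\[
\Theta\left(\frac1\epsilon\left(\sqrt{2^k\log\binom nk}+\log\binom nk\right)\right)
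\]
random examples. We give a short, elementary proof. A tester, run on many linear transformations of
a single sample, predicts each bit of the names of the relevant variables. But the information that
the sample holds about those names is at most its expected number of collisions, plus a constant.
Comparing the two gives the whole lower bound for both problems. The upper bound follows from
Poisson sampling and the AM--GM inequality.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that we have a table of labelled data and suspect that only a few of its columns affect the
label. Can we confirm the suspicion with less data than it would take to find the columns?

To make this precise, let $f\colon\zo^n\to\zo$ be an unknown function and $\cD$ an unknown
distribution on $\zo^n$. An algorithm receives $m$ independent examples $(x,f(x))$ with $x\sim\cD$.
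A function is a \emph{$T$-junta} if it is determined by the coordinates in $T\subseteq[n]$, and a
\emph{$k$-junta} if this holds for some $T$ of size $k$. Write
$\dist_\cD(f,h)=\Pr_{x\sim\cD}[f(x)\ne h(x)]$. There are two tasks, each to be solved with
probability at least $3/4$:
\begin{enumerate}
\item \textbf{Testing $k$-juntas.} Accept if $f$ is a $k$-junta. Reject if $f$ is
\emph{$\epsilon$-far} from the $k$-juntas, that is, $\dist_\cD(f,h)>\epsilon$ for every $k$-junta $h$.
\item \textbf{$k$-Feature selection.} Given that $f$ is a $k$-junta, find a set $T$ of size $k$ such
that some $T$-junta $h$ has $\dist_\cD(f,h)<\epsilon$.
\end{enumerate}
Say that $T$ \emph{survives} a sample if no two examples agree on $T$ and have different labels. One
algorithm addresses both tasks.

\begin{quote}
\textbf{Brute force.} If some set of size $k$ survives, output any such set (when testing, accept).
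Otherwise reject.
\end{quote}

\begin{theorem}[Beretta, Harms, and Koch \cite{BHK26}; informal]
\label{thm:informal}
Both tasks have sample complexity $\Theta(\Phi(n,k)/\epsilon)$, attained by brute force, where
\[
\Phi(n,k)=\sqrt{2^k\log\binom nk}+\log\binom nk .
\]
\end{theorem}

We give a new proof of this theorem. It uses only textbook facts: Poisson splitting and Hoeffding's
inequality \cite{MU17}, and the basic rules for entropy \cite{CT06}. Throughout, $\log$ and entropy
are in base $2$.

\subsection{Where the Simplification Comes From}

The hard part of \cite{BHK26} is the lower bound. It is proved there by showing that the labels of a
random balanced junta look like coin flips. This is a second-moment argument, so it must control the
correlation of \emph{two} random juntas on overlapping sets of variables. The steps are a
balls-and-bins lemma, tail bounds based on negatively associated subexponential variables, an
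integration of those tails, and a sum over the size of the overlap, split into three ranges. The term
$\log\binom nk$ then needs a second construction, feature selection needs its own argument, and the
factor $1/\epsilon$ needs two more reductions.

Our proof has none of these steps. We show that a tester can be made to reveal the relevant
variables of our hard instances, one noisy bit at a time. It then suffices to bound what a sample says
about the variables of \emph{one} random junta, and for this we need only linearity of expectation.
The argument also explains why the two tasks cost the same: on these instances, a tester extracts a
constant fraction of the information that a feature selector does.

We do not recover the intermediate statement that random juntas look like coin flips, which
\cite{BHK26} also use for a separate result on junta truncation.

\subsection{Comparison to Earlier Work}

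Before \cite{BHK26}, the known bounds for testing were $\Omega(2^{k/2}+\log\binom nk)$ \cite{AHW16}
and $O(\epsilon^{-1}2^{k/2}\log\binom nk)$ \cite{BFH21}. A tight bound for halfspaces has since been
proved by different methods \cite{CFHPS26}. We know of no proof of Theorem~\ref{thm:informal} other
than the original.

We keep two devices from \cite{BHK26}. One is the union bound over sets of variables in the upper
bound; our Lemma~\ref{lem:survive} is a version of their lemma on distributions ``supported on one
per pair'', with a different proof. The other is their product distribution, in which a biased
coordinate switches the junta on with probability about $\epsilon$.

The remaining ingredients also have precedents. Learning about a secret by transforming examples and
calling a distinguisher is the pattern of search-to-decision reductions in cryptography
\cite{Reg09,MM11}. Inequality \eqref{eq:fano} below is the standard bound for random access codes, or
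for the one-way Index problem \cite{KNR99,ANTV02}. Communication lower bounds were applied to testers
with queries in \cite{BBM12,BGMW13}, and Fano's inequality is a standard tool for variable selection
\cite{Wai09}. Random functions of $k+1$ variables appear as hard instances for junta testing in
\cite{CG04}. Our contribution is the decoding step in Lemma~\ref{lem:decode} and its combination
with the collision count in Lemma~\ref{lem:info}.

\subsection{Proof Overview}

Here is the precise statement that we prove.

\begin{theorem}
\label{thm:main}
The following hold both for testing $k$-juntas and for $k$-feature selection.
\begin{enumerate}
\item[(a)] For all $1\le k<n$ and $0<\epsilon\le1$, brute force succeeds under every distribution
with $O(\Phi(n,k)/\epsilon)$ examples.
\item[(b)] Fix $\tau\in(0,1)$ and let $n$ be sufficiently large. There is a product distribution $\mu$
on $\zo^n$ such that, for all $2\le k\le(1-\tau)n/2$ and $2^{-\tau n}<\epsilon<1/16$, every algorithm
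needs $\Omega(\Phi(n,k)/\epsilon)$ examples under $\mu$. The implied constant depends only on $\tau$.
\item[(c)] For $k=1$, $n\ge3$ and $0<\epsilon<1/16$, the same lower bound holds under a distribution
that depends on $\epsilon$.
\end{enumerate}
The lower bounds apply to algorithms that know the distribution and have two-sided error.
\end{theorem}

The range of $k$ in (b) and (c) contains the range $k<(1-\tau)n/e$ of \cite{BHK26}. We have made
explicit two boundary conditions that their statement omits and their proof also needs. First,
$\epsilon$ must be bounded above, since both tasks are trivial for $\epsilon>1/2$. Their proof
reaches distances $\epsilon'\delta/2$ with $\epsilon'\le1/2$ and $\delta<1/4$, so it too stays below
$1/16$. Second, the claim about a \emph{product} distribution needs $k\ge2$.
Appendix~\ref{sec:one} proves (c) and shows that this claim is false for $k=1$.

\subsubsection{Upper Bounds}

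A set $T$ of size $k$ divides the cube into $2^k$ cells, and it survives when no cell receives both
labels. If the number of examples is Poisson, the cells are independent. The survival probability is
then a product, which we bound by AM--GM.

\subsubsection{Testing \& Feature Selection Lower Bounds}

We hide one relevant variable in each of $k-1$ blocks, so that their names form a secret of
$\ell=\Omega(\log\binom nk)$ bits. The junta applies a random truth table to these variables, and it
is switched on with probability $p=\Theta(\epsilon)$.

To read one bit of the secret, XOR an unused variable into half of a block. If the hidden variable is
in the other half, the function does not change. Otherwise it now depends substantially on $k+1$
variables, and the tester notices. The same sample serves for every bit, so it must hold $\Omega(\ell)$
bits of information about the secret.

On the other hand, a fresh entry of a random truth table is a coin flip, whatever the secret is.
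Information comes only from examples that read an entry which has been read before. There are at most
$\min\{pm,(pm)^2/2^k\}$ of these in expectation. The two terms of this minimum give the two terms of
$\Phi$.

\section{Upper Bounds}

Fix $f$ and $\cD$. Call a set $T$ of size $k$ \emph{bad} if every $T$-junta is at distance at least
$\epsilon$ from $f$.

\begin{lemma}
\label{lem:survive}
Let $K=2^k$, $L>0$ and $\lambda=\sqrt{2KL}+L$. If $m\ge2\lambda/\epsilon$, then a bad set $T$ survives
$m$ examples with probability at most $2e^{-L}$.
\end{lemma}

\begin{proof}
For $z\in\zo^T$ and $c\in\zo$, let $\rho_{z,c}=\Pr_{x\sim\cD}[x_T=z,\ f(x)=c]$. The best $T$-junta
has error $\sum_z\min_c\rho_{z,c}\ge\epsilon$. So we can choose numbers
$0\le\lambda_z\le\frac m2\min_c\rho_{z,c}$ with $\sum_z\lambda_z=\lambda$.

Take an infinite sequence of examples and an independent $m'\sim\mathrm{Poisson}(m/2)$. Among the
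first $m'$ examples, the numbers with $(x_T,f(x))=(z,c)$ are independent Poisson variables with means
$m\rho_{z,c}/2\ge\lambda_z$. Hence $T$ survives these examples with probability at most
\[
\prod_z\bigl(1-(1-e^{-\lambda_z})^2\bigr)
=e^{-\lambda}\prod_z\bigl(2-e^{-\lambda_z}\bigr)
\le e^{-\lambda}\prod_z(1+\lambda_z)
\le e^{-\lambda}\Bigl(1+\frac\lambda K\Bigr)^K,
\]
where the last step is AM--GM. With $a=\sqrt{2L/K}$ we have $1+\lambda/K=1+a+a^2/2\le e^a$, so the
right side is at most $e^{-\lambda+aK}=e^{-L}$.

If $T$ survives the first $m$ examples and $m'\le m$, then it survives the first $m'$. These two
conditions are independent, and $\Pr[m'\le m]\ge1/2$ by Markov's inequality. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $L=\ln\bigl(8\binom nk\bigr)$ and $m=\lceil2\lambda/\epsilon\rceil=O(\Phi(n,k)/\epsilon)$. By a
union bound, with probability at least $3/4$ no bad set survives. Suppose this happens. If $f$ is
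$\epsilon$-far from the $k$-juntas, then every set of size $k$ is bad, so brute force rejects. If $f$
is a $k$-junta, then some set of size $k$ survives, so brute force accepts, and the set it outputs is
not bad.
\end{proof}

\section{Lower Bounds for Testing and Feature Selection}

Let $\tau,n,k,\epsilon$ be as in Theorem~\ref{thm:main}(b). We write $e_i$ for the $i$th unit vector.

\subsection{The Hard Juntas}

Let $q=\lfloor\tau n\rfloor$. Under $\mu$ the coordinates are independent, $\Pr[x_j=1]=2^{-j}$ for
$j\le q$, and the other $N=n-q\ge(1-\tau)n\ge2k$ coordinates are uniform. Let $p$ be the power of two
with
\[
8\epsilon<p\le16\epsilon .
\]
Then $2^{-q}<p\le1/2$, so some coordinate $w\le q$ has $\Pr[x_w=1]=p$.

Put $d=k-1$ and $b=\lfloor\log(N/k)\rfloor\ge1$. Among the last $N$ coordinates, fix $d$ disjoint
\emph{blocks} of size $2^b$ and one further coordinate $u$. Name the coordinates of each block by the
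strings in $\zo^b$. A \emph{secret} $s=(s_1,\dots,s_d)\in(\zo^b)^d$ \emph{selects} the coordinate
named $s_i$ in block $i$. We write $s_{i,t}$ for bit $t$ of $s_i$, and $x[s]\in\zo^d$ for the values
of the selected coordinates in $x$. The secret has $\ell=db$ bits, and
\begin{equation}
\label{eq:length}
\log n\le\log\binom nk\le k\log\frac{en}{k}\le2d\Bigl(b+1+\log\frac e{1-\tau}\Bigr)=O(\ell).
\end{equation}
Our hard instances are the $k$-juntas
\[
f_{s,g}(x)=x_w\cdot g(x[s]),
\]
where the truth table $g$ is sensitive in the following sense.

\begin{definition}
A function $g\colon\zo^d\to\zo$ is \emph{sensitive} if $\Pr_z[g(z)\ne g(z\oplus e_i)]\ge1/4$ for every
$i\in[d]$, where $z$ is uniform.
\end{definition}

\begin{proposition}
\label{prop:dense}
There is an absolute constant $\gamma>0$ such that, for every $d\ge1$, at least a $\gamma$ fraction of
all functions $\zo^d\to\zo$ are sensitive.
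\end{proposition}

\begin{proof}
A uniformly random $g$ changes value on each of the $2^{d-1}$ disjoint edges $\{z,z\oplus e_i\}$
independently with probability $1/2$. By Hoeffding's inequality and a union bound over $i$, it fails
to be sensitive with probability at most $d\exp(-2^d/16)$. This is below $1/2$ for all but finitely
many $d$. For each remaining $d$ the fraction is positive, since parity is sensitive.
\end{proof}

Call a coordinate \emph{essential} for a function $F$ if every function that ignores this coordinate
is at distance more than $\epsilon$ from $F$.

\begin{proposition}
\label{prop:essential}
Let $g$ be sensitive and $i\in[d]$. Put $f=f_{s,g}$ and $f'(x)=x_w\cdot g(x[s]\oplus x_ue_i)$. Under
$\mu$, the coordinate $w$ and the $d$ selected coordinates are essential for both $f$ and $f'$, and
$u$ is essential for $f'$.
\end{proposition}

\begin{proof}
Both functions have the form $F=x_w\cdot g(z)$, where $z=z(x)$ is uniform on $\zo^d$ and independent
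of $x_w$. Let $j$ be one of the coordinates listed for $F$. A function that ignores $j$ errs at one end
of every edge $\{x,x\oplus e_j\}$ on which $F$ changes value. So its distance from $F$ is at least the
total mass of the lighter ends of these edges.

If $j\ne w$, flipping $x_j$ flips one fixed bit of $z$. The ends of these edges then have total mass
at least $p/4$, and the two ends of each edge have equal mass. If $j=w$, then since $p\le1/2$, the
lighter ends are the points with $x_w=1$ and $g(z)=1$. They have mass $p\Pr[g(z)=1]$, and
$2\Pr[g(z)=1]\ge\Pr[g(z)\ne g(z\oplus e_1)]\ge1/4$. In both cases the distance is at least
$p/8>\epsilon$.
\end{proof}

\subsection{Testers and Feature Selectors Reveal the Secret}

\begin{lemma}
\label{lem:decode}
Suppose that a tester or a feature selector succeeds under $\mu$ with $m$ examples. Then for each
$(i,t)\in[d]\times[b]$ there is a procedure that, for every secret $s$ and every sensitive $g$,
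outputs $s_{i,t}$ with probability at least $3/4$ from $m$ examples of $f=f_{s,g}$.
\end{lemma}

\begin{proof}
A correct output of a feature selector has size $k$ and contains the $k$ essential coordinates of $f$
from Proposition~\ref{prop:essential}. So it determines $s$.

For a tester, let $\pi\colon\zo^n\to\zo^n$ be the map that XORs $x_u$ into every coordinate of block
$i$ whose name has a $1$ in position $t$. This map is its own inverse and involves only uniform
coordinates, so it preserves $\mu$. Replacing each example $(x,y)$ by $(\pi(x),y)$ therefore gives $m$
independent examples, under $\mu$, of the function
\[
(f\circ\pi)(x)=x_w\cdot g\bigl(x[s]\oplus s_{i,t}\,x_u\,e_i\bigr).
\]
If $s_{i,t}=0$, this is the $k$-junta $f$. If $s_{i,t}=1$, it is the function $f'$ of
Proposition~\ref{prop:essential}, which has $k+1$ essential coordinates and so is $\epsilon$-far from
the $k$-juntas. Run the tester on the new examples, and output $0$ if it accepts and $1$ if it rejects.
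\end{proof}

\subsection{Information Comes Only from Collisions}

Choose independently a uniform secret $s$, a uniform sensitive function $g$, and a sequence $X$ of $m$
independent points from $\mu$. Let $Y\in\zo^m$ be their labels under $f_{s,g}$.

\begin{lemma}
\label{lem:info}
$I(s;X,Y)\le\min\bigl\{pm,\ (pm)^2/2^k\bigr\}+\log(1/\gamma)$.
\end{lemma}

\begin{proof}
Call an example \emph{active} if $x_w=1$. Let $A$ be the number of active examples, and let $V$ be the
number of distinct values of $x[s]$ among them. Inactive examples have label $0$, so
\[
H(Y\mid X)\le\E[A].
\]
Now fix $X$ and $s$. Each possible value of $Y$ prescribes $V$ entries of the truth table. A $2^{-V}$
fraction of all tables have these entries, so by Proposition~\ref{prop:dense} the value has probability
at most $2^{-V}/\gamma$. Hence
\[
H(Y\mid X,s)\ge\E[V]-\log(1/\gamma).
\]
Since $X$ is independent of $s$,
\[
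I(s;X,Y)=H(Y\mid X)-H(Y\mid X,s)\le\E[A-V]+\log(1/\gamma).
\]
We have $\E[A-V]\le\E[A]=pm$. Also, $A-V$ is at most the number of pairs of active examples with the
same value of $x[s]$. So $\E[A-V]\le\binom m2p^22^{-d}\le(pm)^2/2^k$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that either task can be solved under $\mu$ with $m$ examples. By Lemma~\ref{lem:decode}, each
bit $s_{i,t}$ has a guess $\hat s_{i,t}$, computed from $(X,Y)$ and independent coins, that is wrong
with probability at most $1/4$. Thus
\[
H(s_{i,t}\mid X,Y)=H(s_{i,t}\mid X,Y,\hat s_{i,t})\le H(s_{i,t}\oplus\hat s_{i,t})
\le\tfrac14\log4+\tfrac34\log\tfrac43<\tfrac56 .
\]
The guesses use the same sample, but subadditivity of entropy needs no independence:
\begin{equation}
\label{eq:fano}
I(s;X,Y)=\ell-H(s\mid X,Y)\ge\ell-\sum_{i,t}H(s_{i,t}\mid X,Y)\ge\frac\ell6 .
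\end{equation}
By \eqref{eq:length}, $\ell=\Omega(\log n)$. So for large $n$, Lemma~\ref{lem:info} gives
\[
\min\bigl\{pm,\ (pm)^2/2^k\bigr\}\ge\frac\ell6-\log\frac1\gamma\ge\frac\ell7 .
\]
Using $p\le16\epsilon$ and \eqref{eq:length} again,
\[
m\ge\frac1{16\epsilon}\max\left\{\frac\ell7,\ \sqrt{\frac{2^k\ell}{7}}\right\}
=\Omega\left(\frac{\Phi(n,k)}{\epsilon}\right). \qedhere
\]
\end{proof}

\begin{remark}[The uniform distribution]
To bound $pm$ we used only a coordinate $w$ with $8\epsilon<p\le1/2$ and $N$ further uniform
coordinates. Taking $p=1/2$ and $N=n-1$ shows that both tasks need $\Omega(\Phi(n,k))$ examples under
the uniform distribution, for large $n$, all $2\le k<n/2$ and all $0<\epsilon<1/16$.
\end{remark}

\appendix

\section{Juntas on One Variable}
\label{sec:one}

When $k=1$ there is no variable to spare for the switch $x_w$. We use the standard alternative of
placing most of the mass on one point.

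\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Draw $x$ uniformly with probability $p=4\epsilon$, and otherwise let $x=0^n$. Use a single block of
size $2^b$, where $b=\lfloor\log(n-1)\rfloor$, and a further coordinate $u$. Let $f(x)=x[s]$ for a
uniform $s\in\zo^b$, and let $f'(x)=x[s]\oplus x_u$.

A function that ignores a variable of a parity is at distance at least $p/2>\epsilon$ from it. So $f$
has one essential coordinate and $f'$ has two. The maps $\pi$ fix $0^n$, so they preserve the
distribution. The proofs of Lemma~\ref{lem:decode} and \eqref{eq:fano} now apply unchanged. Since $0^n$
always has label $0$,
\[
b/6\le I(s;X,Y)\le H(Y\mid X)\le pm .
\]
Hence $m\ge b/(24\epsilon)=\Omega(\Phi(n,1)/\epsilon)$.
\end{proof}

The last proposition is not part of the proof of Theorem~\ref{thm:main}. It shows that no product
distribution can serve in (c) when $\epsilon\le1/n$ and $n$ is large, since $\Phi(n,1)=\Theta(\log n)$.

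\begin{proposition}
For $k=1$, both tasks can be solved with $O(n+1/\epsilon)$ examples under every product distribution.
\end{proposition}

\begin{proof}
For feature selection, use brute force. If $f$ is at distance less than $\epsilon$ from a constant,
every output is correct. Otherwise $f$ is a literal, and the label vector $Y$ is nonconstant except with
probability at most $2e^{-\epsilon m}$. In that case a wrong variable survives only if its column of
$m$ values equals $Y$ or the complement of $Y$. That column is independent of $Y$, and each nonconstant
vector has at least $m$ rearrangements, all equally likely as values of the column. So the failure
probability is at most $2e^{-\epsilon m}+2n/m$, which is below $1/10$ for some $m=O(n+1/\epsilon)$.

For testing, run this selector with parameter $\epsilon/100$, and reject if no variable survives.
Otherwise draw $\lceil3/\epsilon\rceil\le4/\epsilon$ fresh examples, and accept if one of the four
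functions of the selected variable fits them all. A $1$-junta is rejected with probability at most
$1/10+4/100<1/4$. An $\epsilon$-far function is accepted with probability at most $4e^{-3}<1/4$.
\end{proof}

\end{document}
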